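\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ISE}{\operatorname{ISE}}
\newcommand{\id}{\operatorname{I}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{Minimax rates and kernel averaging for mixtures of projection densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider mixtures of $M\le\infty$ densities on $\R^d$, each being the product of a fixed Schwartz envelope and of $m$ $\beta$-H\"older functions of $r<d$ unknown linear forms. For fixed $d,m,r$ and $\beta\ne r/2$, we determine the minimax mean integrated square error up to constants, uniformly in $M$. One data-driven linear average of Gaussian kernel estimators, built with no knowledge of the model, attains this rate up to a power of $\log n$. There is no logarithmic loss for arbitrary mixtures with $\beta>r/2$. The rate is then $n^{-(2\beta+d-r)/(2\beta+2d-r)}$, faster than $n^{-1/2}$ in every dimension. In contrast, when $Mmr\ge d$, selection and convex averaging of Gaussian kernel estimators cannot improve on $n^{-2\beta/(2\beta+d)}$.
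\end{abstract}

\section{Introduction}

Kernel estimators with different bandwidths can be combined rather than selected. Rigollet and Tsybakov \cite{RT} do so by splitting the sample. Chernova, Lavancier and Rochet \cite{CLR} use the whole sample, with weights of any sign that sum to one. They average a fixed number of univariate estimators with bandwidths of order $n^{-1/5}$, so the gain over selection lies in the constant. It is natural to ask how large this gain can become, and whether some problems out of reach of selection are solved optimally by averaging.

We answer these questions on a large family of multivariate models. Fix integers $1\le r<d$ and $m\ge1$, numbers $\beta>0$ and $L\ge2$, and a probability density $w$ in the Schwartz class of $\R^d$. Let $\mathcal A$ be the set of \emph{projection densities}, that is, of probability densities of the form
\begin{equation}\label{atom}
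a(x)=w(x)\prod_{e=1}^m\psi_e(A_ex),
\end{equation}
where the $A_e$ are $r\times d$ matrices of operator norm at most one and the $\psi_e:\R^r\to\R_+$ have $\beta$-H\"older norm at most $L$. With a Gaussian $w$, this is the form used in projection pursuit \cite{FSS}. With $w$ constant on a large ball, it covers compactly supported independent component models ($r=1$, $m=d$) and factorized graphical models in unknown linear coordinates. Let $\mathcal P_M$ be the set of mixtures $\int a\,\pi(da)$, where the probability measure $\pi$ on $\mathcal A$ has at most $M$ support points. For $M=\infty$, $\pi$ is arbitrary. Each component has its own matrices, as in the mixtures of \cite{LLS}.

Our results involve the quantities
\begin{equation}\label{rate}
M_n=\min\Big\{M,\ n^{\frac{d-r}{2\beta+2d-r}}\Big\},\qquad
\rho_n=M_n^{\frac{(2\beta-r)_+}{2\beta+r}}\,n^{-\frac{2\beta}{2\beta+r}},\qquad
\nu=\min\{m,\lfloor d/r\rfloor\}.
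\end{equation}
Assume $\beta\neq r/2$; in the remaining case our upper bounds carry an extra factor $\log(2M_n)$. We prove that the minimax risk over $\mathcal P_M$ is of order $\rho_n$. Mixing is therefore free when $\beta<r/2$. When $\beta>r/2$, its cost grows with $M$ and then saturates. We also construct one average of Gaussian kernel estimators, without sample splitting, whose risk is $O(\rho_n(\log n)^{\nu-1})$ on all these classes at once. For $M=\infty$ and $\beta>r/2$ its risk is $O(\rho_n)$.

For instance, take independent component models with $\beta=2$. The best Gaussian kernel estimator, even with an oracle bandwidth matrix, has worst-case risk at least of order $n^{-4/(4+d)}$. The average achieves $n^{-4/5}(\log n)^{d-1}$. On arbitrary mixtures of these models it achieves the minimax rate $n^{-(d+3)/(2d+3)}$.

For a single component, low-dimensional rates with unknown directions are known in several models \cite{ST04,ST07,BB,LR}. Factorizations along the coordinate axes are treated with neural networks in \cite{VTA,KKOC,FGL}, and finite mixtures of coordinate products in \cite{VL,CKT}. The results closest to the case $M=\infty$ concern convex hulls. Their general entropy bounds \cite{CKP} change regime at the analogue of $\beta=r/2$. They give the minimax upper bound below this value, but only about $n^{-1/2}$ above it. For the hull of single ridge functions with a fixed profile, sharp entropy bounds are given in \cite{SX}, and the exponent $(d+3)/(2d+3)$ appears in regression with shallow ReLU networks \cite{PN}. To our knowledge, the rate $\rho_n$ for mixtures of \eqref{atom} with $\beta>r/2$ is new, and so is the adaptation of a kernel average to these classes.

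Section~\ref{sec:facts} describes the Fourier transform of a projection density. The average estimator is defined and analyzed in Section~\ref{sec:av}. Section~\ref{sec:opt} establishes the minimax rate and the limits of other ways of combining kernel estimators.

\section{Some facts on projection densities}\label{sec:facts}

We write $\|\cdot\|$ for the norm of $L^2(\R^d)$, $\F u(t)=\int e^{it\cdot x}u(x)dx$ and $d\mu=(2\pi)^{-d}dt$, so that $\|u\|^2=\int|\F u|^2d\mu$. The spectrum of $u$ is the support of $\F u$. The $\beta$-H\"older norm is the sum of the supremum norms of the derivatives of order at most $s=\lceil\beta\rceil-1$ and of the $(\beta-s)$-H\"older seminorms of those of order $s$. An \emph{ellipsoid} is a set $E=\{t:t^\top S^{-1}t\le1\}$ with $S$ symmetric and $S\ge\id$. Its volume is $|E|$ and its radius is $\max_{t\in E}|t|$. For a multi-index $j$ with entries in $\mathbb N=\{0,1,\dots\}$, $|j|$ is the sum of the entries.

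Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $d,r,m,\beta,L,w$, and $n$ exceeds a threshold depending only on these quantities. In particular, nothing depends on $M$.

We start with an almost orthogonality property of products of dyadic blocks, in the spirit of paraproduct estimates.

\begin{lemma}\label{lem:para}
Let $1\le p\le m$ and $k,J\in\mathbb N$. Let $g\in L^2$ have spectrum in $\{|t|\le(m+1)2^{k+1}\}$. For $1\le e\le p$ and $q\in\mathbb N$, let $\eta_{e,q}$ be bounded by one, with spectrum in $\{|t|\le2^{q+1}\}$ and, if $q\ge1$, in $\{|t|\ge2^{q-1}\}$. Then, for every set $\mathcal J\subset\{j\in\mathbb N^p:|j|=J\}$,
$$\Big\|g\sum_{j\in\mathcal J}\prod_{e=1}^p\eta_{e,j_e}\Big\|\lesssim(1+k)^p(1+J)^{(p-1)/2}\|g\|.$$
\end{lemma}

\begin{proof}
We use induction on $p$. For $p=1$ there is at most one term. For $p\ge2$, fix an integer $D$ with $2^D\ge16m$ and split $\mathcal J$ into three parts.

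The first part consists of the $j$ with $\max_ej_e\le k+D$. There are at most $(k+D+1)^p$ of them, each contributing at most $\|g\|$.

The second part consists of the remaining $j$ such that $|j_e-j_{e'}|\le D$ for some $e\ne e'$. If $p=2$, there are at most $2D+1$ of them. If $p\ge3$, assign one such pair to each $j$, and group the terms according to $(e,e',j_e,j_{e'})$. There are $O(1+J)$ groups. In each of them we factor out $\eta_{e,j_e}\eta_{e',j_{e'}}$ and apply the result for $p-2$, which gives the bound $C(1+k)^{p}(1+J)^{(p-3)/2}\|g\|$ per group.

In the third part, one entry $j_e$ exceeds $k$ and all other entries by more than $D$. Fix $e$ and group the terms according to $q=j_e$. By the result for $p-1$, each group has norm at most $C(1+k)^p(1+J)^{(p-2)/2}\|g\|$. The product of the factors other than $\eta_{e,q}$ has spectrum in the ball of radius $2m2^{q-D+1}\le2^{q-2}$. The group thus has spectrum in $\{2^{q-2}\le|t|\le2^{q+2}\}$. These annuli have bounded overlap, so by Plancherel's identity the sum over $q\le J$ costs a factor $C(1+J)^{1/2}$.
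\end{proof}

\begin{proposition}\label{prop:dec}
Every $a\in\mathcal A$ has an expansion $a=\sum_{i\in\mathbb N,\,j\in\mathbb N^m}a_{i,j}$ in $L^2$ with the following properties.
\begin{enumerate}
\item[(i)] $\|a_{i,j}\|\lesssim2^{-(\beta+d)i-\beta|j|}$. The spectrum of $a_{i,j}$ lies in the ball of radius $C2^{\max(i,j_1,\dots,j_m)}$. It also lies in an ellipsoid $E_{i,j}$ of volume $O(2^{di+r|j|})$ and radius $O(2^{i+|j|})$.
\item[(ii)] The indices $(i,j)$ can be partitioned into sets $I_\ell$, $\ell\in\mathbb N$, of cardinality $O((1+\ell)^{m+1})$, such that $a_\ell=\sum_{I_\ell}a_{i,j}$ satisfies
$$\|a_\ell\|\lesssim2^{-\beta\ell}(1+\ell)^{(\nu-1)/2},\qquad\sum_{I_\ell}|E_{i,j}|\lesssim2^{r\ell}(1+\ell)^{\nu-1},$$
and $E_{i,j}$ has radius $O(2^\ell)$ for $(i,j)\in I_\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each $A_e$ is the product of an $r\times r$ contraction and of a matrix with orthonormal rows. Absorbing the contraction in $\psi_e$, at the price of a constant factor in $L$, we may assume that $A_e$ has orthonormal rows.

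Let $\chi$ be smooth, equal to one for $|t|\le1$ and to zero for $|t|\ge2$. Let $\Delta_0$ and $\Delta_q$, $q\ge1$, be the Fourier multipliers $\chi(t)$ and $\chi(2^{-q}t)-\chi(2^{1-q}t)$, on $\R^r$ or $\R^d$. We have the standard bounds $\|\Delta_q\psi_e\|_\infty\lesssim2^{-\beta q}$ and $\|\Delta_iw\|\le C_\sigma2^{-\sigma i}$ for every $\sigma$. Set
$$a_{i,j}(x)=\Delta_iw(x)\prod_{e=1}^m(\Delta_{j_e}\psi_e)(A_ex).$$
The norm bound in (i) follows, and the series converges absolutely to $a$. Any point of the spectrum of $a_{i,j}$ is of the form $t_0+\sum_eA_e^\top t_e$ with $|t_0|\le2^{i+1}$ and $|t_e|\le2^{j_e+1}$. It lies in the announced ball. Comparing support functions with the Cauchy--Schwarz inequality, it also lies in the ellipsoid $E_{i,j}$ defined by
$$S=4^{i+1}(m+1)\Big(\id+\sum_e4^{j_e}A_e^\top A_e\Big),$$
whose radius is $O(2^{i+\max_ej_e})$.

Order the entries of $j$ as $j_{(1)}\ge\dots\ge j_{(m)}$ and put $j_{(m+1)}=0$. Let $T$ be the set of positions of the $\nu$ largest entries, with a fixed rule for ties. Let $J=\sum_{e\in T}j_e$ and $k=|j|-J$. Each $A_e$ has rank $r$, so by the min-max principle the $(qr+1)$-th largest eigenvalue of $S$ is $O(4^{i+j_{(q+1)}})$ whenever $q\le m$ and $qr<d$. Since $\nu=m$ or $d-r\nu\le r-1$, we get
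$$|E_{i,j}|\lesssim2^{di+rJ+(r-1)k}.$$
This completes (i).

Let $I_\ell$ be the set of $(i,j)$ such that
$$J+(d+1)i+\lceil(1-1/(2r))k\rceil=\ell.$$
On $I_\ell$ we have $i+\max_ej_e\le\ell$ and $|j|\le2\ell$, which gives the bounds on the radius and on the cardinality. Now fix $\ell$, $T$, $i$ and $(j_e)_{e\notin T}$. This determines $J\le\ell$ and leaves at most $(1+\ell)^{\nu-1}$ indices, each with $|E_{i,j}|\lesssim2^{r\ell-i-k/2}$. Apply Lemma~\ref{lem:para} with $p=\nu$, with $i+k$ in place of $k$, and with $g$ the product of $\Delta_iw$ and of the factors $e\notin T$. The sum of the corresponding $a_{i,j}$ has norm at most
$$C_\sigma(1+i+k)^\nu(1+\ell)^{(\nu-1)/2}2^{-\sigma i-\beta(J+k)}.$$
Here $J+k\ge\ell-(d+1)i+k/(2r)-1$. If we take $\sigma>\beta(d+1)$, both the norm bound and the volume bound are summable over $T$, $i$ and $(j_e)_{e\notin T}$, and (ii) follows.
\end{proof}

Up to logarithms, a projection density thus needs the same frequency volume as a function of $r$ variables. When the $A_e$ are coordinate projections, the unions of ellipsoids are of hyperbolic cross type \cite{DTU}. In general they are unknown and differ from one mixture component to another, so they must be found from the data.

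\section{The average estimator}\label{sec:av}

Let $X_1,\dots,X_n$ be independent with bounded density $f$. Let $\varphi=\F f$, let $\varphi_n$ be the empirical characteristic function and let $\xi=\varphi_n-\varphi$. For a positive definite matrix $H$, let $K_H$ be the density of $\mathcal N(0,H)$ and $g_H(t)=\exp(-t^\top Ht/2)$ its Fourier transform. The kernel estimator is $\hat f_H=n^{-1}\sum_iK_H(\cdot-X_i)$, and we write $\ISE(\hat f)=\|\hat f-f\|^2$. We use the bandwidths and costs
\begin{gather*}
\mathcal H=\{S^{-1}:S\text{ symmetric with integer entries},\ \id\le S\le n^2\id\},\\
c(H)=K_H(0)+\log^2n.
\end{gather*}

Start from $H_0=\id$ and $\hat f^{(0)}=\hat f_{H_0}$. Given $\hat f^{(s)}$, compute
$$\gamma_s=\max_{H\in\mathcal H}\frac{\|\hat f_H-K_H*\hat f^{(s)}\|^2}{c(H)}.$$
If $\gamma_s\le36/n$, stop and set $N=s$ and $\hat f_{AV}=\hat f^{(N)}$. Otherwise, let $H_{s+1}$ be the first maximizer in a fixed ordering of $\mathcal H$ and put
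$$\hat f^{(s+1)}=\hat f^{(s)}+\hat f_{H_{s+1}}-K_{H_{s+1}}*\hat f^{(s)}.$$
The update is Tukey's twicing \cite{Tu}, iterated as in $L^2$ boosting \cite{BY}. Maximizing a gain per unit cost is the rule of greedy set covering \cite{Ch}.

By induction, $\F\hat f^{(s)}=(1-q_s)\varphi_n$ with $q_s=\prod_{i\le s}(1-g_{H_i})$. Since $g_Hg_{H'}=g_{H+H'}$,
\begin{equation}\label{expand}
\hat f_{AV}=\sum_{\emptyset\ne I\subset\{0,\dots,N\}}(-1)^{\#I+1}\hat f_{\sum_{i\in I}H_i}.
\end{equation}
As in \cite{CLR}, this is a linear combination of kernel estimators with data-driven bandwidths and with weights summing to one.

The procedure always stops. Indeed, the numerator in $\gamma_s$ is $\int q_s^2g_H^2|\varphi_n|^2d\mu$. If $H$ has been used $k\ge1$ times, this is at most $\int g_H^2(1-g_H)^{2k}d\mu\le K_H(0)/(2k)$. Hence no $H$ is used more than $n$ times, and $N+1\le n\#\mathcal H$.

The risk is controlled by the largest amount of energy that can escape detection by every bandwidth. Call a measurable $u:\R^d\to[0,1]$ \emph{$\tau$-admissible} if $\int ug_H^2|\varphi|^2d\mu\le\tau c(H)$ for all $H\in\mathcal H$, and define
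$$\Psi(\tau)=\sup\Big\{\int u|\varphi|^2d\mu:\ u\text{ is $\tau$-admissible}\Big\}.$$
Clearly $\Psi(\tau)\le\|f\|^2$, and $\Psi(\lambda\tau)\le\lambda\Psi(\tau)$ for $\lambda\ge1$.

\begin{proposition}\label{prop:oracle}
There is an absolute constant $C$ such that, for every density $f$ bounded by $\Gamma$ and all $n\ge n_0(d,\Gamma)$,
$$\E\,\ISE(\hat f_{AV})\le C\sum_{k\ge0}2^{-k}\Psi(2^k/n)+C\frac{\log^2n}{n}.$$
\end{proposition}

\begin{proof}
Let $Z_H^2=\int g_H|\xi|^2d\mu$ and $v=K_H(0)=\int g_Hd\mu$, so that $\E Z_H^2\le v/n$. The variable $Z_H$ is the supremum of the centered empirical means of the functions $x\mapsto\operatorname{Re}\int e^{it\cdot x}h(t)g_H(t)d\mu(t)$, where $\int|h|^2g_Hd\mu\le1$. These functions are bounded by $\sqrt v$ and have $L^2$ norm at most one, so their variances are at most $\Gamma$. Bousquet's form of Talagrand's inequality \cite{Bo} gives, with probability at least $1-e^{-y}$,
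$$Z_H\le2\E Z_H+\sqrt{2\Gamma y/n}+4\sqrt v\,y/n.$$
Take $y=\log^{3/2}n$. For large $n$, the event
\begin{equation}\label{good}
Z_H^2\le9c(H)/n\quad\text{for all }H\in\mathcal H
\end{equation}
fails with probability at most $\#\mathcal H\,e^{-y}$. We always have
\begin{equation}\label{sub}
(1-q_N)^2\le1-q_N\le\sum_{s=0}^Ng_{H_s},
\end{equation}
whence $\ISE(\hat f_{AV})\le2\Gamma+2n^{d+1}\#\mathcal H$. Since $\#\mathcal H\le(2n^2+1)^{d^2}$, the failure of \eqref{good} contributes at most $1/n$ to the risk. From now on we assume \eqref{good}.

Let $B_s=\int q_s^2|\varphi|^2d\mu$. By \eqref{good}, the $L^2(\mu)$ norms of $q_sg_H\varphi_n$ and $q_sg_H\varphi$ differ by at most $3\sqrt{c(H)/n}$. This has two consequences. First, if $\tau\ge\max(\gamma_s,36/n)$, then $q_s^2/3$ is $\tau$-admissible, so that
\begin{equation}\label{bias}
B_s\le3\Psi(\tau).
\end{equation}
Second, for $s<N$ and $g=g_{H_{s+1}}$, the inequalities $1-(1-g)^2\ge g^2$ and $\gamma_s>36/n$ give
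\begin{equation}\label{decr}
B_s-B_{s+1}\ge\int q_s^2g^2|\varphi|^2d\mu\ge\tfrac14\gamma_s\,c(H_{s+1}).
\end{equation}

Let $\tau_k=36\cdot2^k/n$. Sum \eqref{decr} over the steps $s$ with $\tau_k<\gamma_s\le\tau_{k+1}$, and apply \eqref{bias} to the first of them. As $B_s$ is nonincreasing, the total cost of these steps is at most $12\Psi(\tau_{k+1})/\tau_k$. Therefore
$$\sum_{s=1}^Nc(H_s)\le24\,n\sum_{k\ge0}2^{-k}\Psi(2^k/n).$$
Finally $\F(\hat f_{AV}-f)=(1-q_N)\xi-q_N\varphi$, so \eqref{good}, \eqref{sub} and \eqref{bias} yield
$$\ISE(\hat f_{AV})\le6\Psi(36/n)+\frac{18}n\sum_{s=0}^Nc(H_s).$$
The result follows, since $c(H_0)\le1+\log^2n$.
\end{proof}

We now come to the classes $\mathcal P_M$. Put $\kappa_n=1$ if $\beta\ne r/2$ and $\kappa_n=\log(2M_n)$ if $\beta=r/2$. This definition and \eqref{rate} make sense for real $n\ge2$. Let $\ell_1\le\ell_2$ be the largest integers such that
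$$2^{(2\beta+r)\ell_1}\le n/M_n^2,\qquad2^{(2\beta+r)\ell_2}\le n.$$
Then $2^{\ell_1}\gtrsim n^{1/(2\beta+2d-r)}$, and $M_n\asymp2^{(d-r)\ell_1}$ whenever $M_n<M$. Moreover,
\begin{equation}\label{levels}
\frac{M_n2^{r\ell_1}}n+n^{-1/2}\sum_{\ell=\ell_1}^{\ell_2}2^{(r/2-\beta)\ell}+2^{-2\beta\ell_2}\lesssim\kappa_n\rho_n.
\end{equation}
Indeed, the two outer terms have the orders of the first and last terms of the geometric sum. That sum has $O(\log(2M_n))$ terms, the largest being of order $\rho_n$.

\begin{theorem}\label{th:av}
For all $1\le M\le\infty$,
$$\sup_{f\in\mathcal P_M}\E\,\ISE(\hat f_{AV})\lesssim\kappa_n(\log n)^{\nu-1}\rho_n.$$
Moreover, if $\beta>r/2$,
$$\sup_{f\in\mathcal P_\infty}\E\,\ISE(\hat f_{AV})\lesssim n^{-\frac{2\beta+d-r}{2\beta+2d-r}}.$$
\end{theorem}

\begin{proof}
All densities $f=\int a\,\pi(da)$ in $\mathcal P_\infty$ are bounded by $L^m\|w\|_\infty$. Let $\Lambda=(\log n)^{\nu-1}$ and $\tau_*=\exp(-\sqrt{\log n})$. Fix $\tau\in[1/n,\tau_*]$ and a $\tau$-admissible $u$, and set $B=\int u|\varphi|^2d\mu$. In this proof, $\ell_1$ and $\ell_2$ are computed with $1/\tau$ in place of $n$. Thus $2^{\ell_1}$ exceeds any fixed power of $\log n$, while $2^{\ell_2}=o(n)$.

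Let $E$ be an ellipsoid with matrix $S$ and radius at most $n/(2d)$. Rounding the entries of $S$ and adding $d\id$ produces an integer matrix $S'$ with $S\le S'\le(2d+1)S\le n^2\id$. For $H=S'^{-1}$ we have $g_H^2\ge e^{-1}$ on $E$ and $K_H(0)\lesssim|E|$. Hence
\begin{equation}\label{ell}
\int_Eu|\varphi|^2d\mu\lesssim\tau(|E|+\log^2n).
\end{equation}

We first choose a set $W$ containing the spectrum of $a_\ell$ for every $\ell\le\ell_1$ and every component $a$ of $f$. If $M_{1/\tau}=M$, let $W$ be the union of the corresponding ellipsoids in Proposition~\ref{prop:dec}. Otherwise, let $W$ be the ball of radius $C2^{\ell_1}$. In both cases, \eqref{ell} gives
$$\int_Wu|\varphi|^2d\mu\lesssim\Lambda\tau M_{1/\tau}2^{r\ell_1}.$$
Outside $W$, we expand only one of the two factors $\varphi$:
\begin{equation}\label{dual}
\int_{W^c}u|\varphi|^2d\mu=\int\!\!\int_{W^c}u\,\overline\varphi\,\F a\,d\mu\,\pi(da)\le\sup_{a\in\mathcal A}\sum_{\ell>\ell_1}\int u|\varphi||\F a_\ell|\,d\mu.
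\end{equation}
For $\ell_1<\ell\le\ell_2$, we apply the Cauchy--Schwarz inequality on the spectrum of $a_\ell$. By \eqref{ell} and Proposition~\ref{prop:dec}(ii), the term of index $\ell$ is at most
$$C(\tau\Lambda2^{r\ell})^{1/2}\|a_\ell\|\lesssim\Lambda\tau^{1/2}2^{(r/2-\beta)\ell}.$$
The terms $\ell>\ell_2$ add up to at most $B^{1/2}\sum_{\ell>\ell_2}\|a_\ell\|\le B/2+C\Lambda2^{-2\beta\ell_2}$. In view of \eqref{levels}, we have shown that $\Psi(\tau)\lesssim\Lambda\kappa_{1/\tau}\rho_{1/\tau}$. Since $M_{1/\tau}\le M_n$, it follows that
\begin{equation}\label{psi}
\Psi(2^k/n)\lesssim2^{2\beta k/(2\beta+r)}\Lambda\kappa_n\rho_n\qquad\text{whenever }2^k/n\le\tau_*.
\end{equation}
In Proposition~\ref{prop:oracle}, these values of $k$ contribute a convergent geometric series. The other values contribute $O(1/(n\tau_*))=o(\rho_n)$. This proves the first claim.

Now let $\beta>r/2$ and $M=\infty$. Let $W$ be the ball of radius $C2^{\ell_1}$, so that $\int_Wu|\varphi|^2d\mu\lesssim\tau2^{d\ell_1}\lesssim\rho_{1/\tau}$. We argue as in \eqref{dual}, but with the terms $a_{i,j}$ of Proposition~\ref{prop:dec}(i). Only those with $\max(i,j_1,\dots,j_m)>\ell_1$ are seen outside $W$. Among them, those for which $E_{i,j}$ has radius at most $n/(2d)$ contribute at most
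$$C\tau^{1/2}\sum_{\max(i,j_1,\dots,j_m)>\ell_1}2^{-(\beta+d/2)i-(\beta-r/2)|j|}\lesssim\tau^{1/2}2^{(r/2-\beta)\ell_1}\lesssim\rho_{1/\tau}.$$
The others satisfy $2^{i+|j|}\gtrsim n$. Their norms sum to $O(n^{-\beta}\log^mn)=O(n^{-1/2})$, so they contribute at most $B/2+C/n$. Hence \eqref{psi} holds without the factor $\Lambda$, and we conclude as before. In this case $\rho_n=n^{-(2\beta+d-r)/(2\beta+2d-r)}$.
\end{proof}

\begin{remark}
The estimator does not depend on $M,m,r,\beta,L$ or $w$, and no identifiability condition is needed. The long sum \eqref{expand} never has to be formed, since the procedure only uses the products $q_s$. For fixed $d$, it evaluates a number of $d$-dimensional integrals that is polynomial in $n$. The degree of this polynomial and our constants depend on $d$, and we make no claim about small samples.
\end{remark}

\section{Optimality}\label{sec:opt}

\begin{theorem}\label{th:minimax}
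For all $1\le M\le\infty$,
$$\rho_n\lesssim\inf_{\hat f}\sup_{f\in\mathcal P_M}\E\,\ISE(\hat f)\lesssim\kappa_n\rho_n,$$
where the infimum is over all estimators. In particular, the minimax rate is $\rho_n$ when $\beta\ne r/2$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} After a translation we may assume $w(0)>0$. Let $D$ be a large constant and $\eta$ a small one, both chosen below. Put $Q=1$ if $\beta\le r/2$ and $Q=\max(1,\lfloor M_nD^{r-d}\rfloor)$ otherwise, and let $R=(n/Q^2)^{1/(2\beta+r)}$. Then $Q\le M_n$ and $R\ge n^{1/(2\beta+2d-r)}$, so $R^{d-r}\ge M_n$. We can therefore choose a set $\Theta$ of $Q$ points in $(D/R)\mathbb Z^{d-r}\cap[0,1]^{d-r}$.

Write $x=(x',x'')\in\R^r\times\R^{d-r}$ and $A_\theta x=x'+(\theta\cdot x'')\mathbf e_1$, where $\mathbf e_1$ is the first basis vector. The norm of $A_\theta$ is at most $d$. Take a nonzero $b_0\in C_c^\infty((0,1)^r)$ and let $b=\partial_1^db_0$. For $\alpha=(\theta,z)$ with $\theta\in\Theta$, $z\in\mathbb Z^r$ and $|z|\le\eta R$, define
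$$b_\alpha(x)=b(RA_\theta x-z),\qquad c_\alpha=\int wb_\alpha.$$
The number of indices $\alpha$ is of order $QR^r\le R^d$. Integrating by parts $d$ times in $x_1$ gives $|c_\alpha|\lesssim R^{-d-r}$.

Consider the Gram matrix $G$ of the functions $wb_\alpha$. Replacing the variable $x'$ by $y=RA_\theta x-z$, we find
$$G_{(\theta,z),(\theta',z')}=R^{-r}\int b(y)\int w^2(x)\,b\big(y+z-z'+(\omega\cdot x'')\mathbf e_1\big)\,dx''dy,$$
where $\omega=R(\theta'-\theta)$ and $x'=(y+z)/R-(\theta\cdot x'')\mathbf e_1$. For $\eta$ small, the diagonal entries are at least $cR^{-r}$, because $w(0)>0$. The entries with $\theta=\theta'$ and $z\ne z'$ vanish. If $\theta\ne\theta'$, we integrate by parts $d$ times in $x''$, in the direction of $\omega$. This replaces the last factor by $|\omega|^{-d}b_0(\cdots)$, and $w^2$ by a function bounded by $C(1+|x''|)^{-d}$. Since $\sum_{z'}|b_0(\cdot-z')|$ is bounded, the moduli of the off-diagonal entries in each row sum to at most
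$$CR^{-r}\sum_{\omega\in D\mathbb Z^{d-r}\setminus\{0\}}|\omega|^{-d}\le C'D^{-d}R^{-r}.$$
Here $c$ and $C'$ do not depend on $D$. For $D$ large, the smallest eigenvalue of $G$ is thus at least $cR^{-r}/2$. As $\sum_\alpha c_\alpha^2=o(R^{-r})$, we obtain for all real $(s_\alpha)$
\begin{equation}\label{riesz}
\Big\|\sum_\alpha s_\alpha w(b_\alpha-c_\alpha)\Big\|^2\gtrsim R^{-r}\sum_\alpha s_\alpha^2.
\end{equation}

For signs $\epsilon=(\epsilon_\alpha)$ and a small constant $\delta$, let
$$f_\epsilon=\frac1Q\sum_{\theta\in\Theta}w\Big(1+\delta R^{-\beta}\sum_z\epsilon_{\theta,z}(b_{\theta,z}-c_{\theta,z})\Big).$$
For fixed $\theta$ the bumps have disjoint supports. Each parenthesis is therefore a function of $A_\theta x/d$, bounded below by $1/2$, with H\"older norm at most $1+C\delta\le L$. Its product with $w$ integrates to one. Taking the other factors in \eqref{atom} equal to one, we see that $f_\epsilon\in\mathcal P_M$.

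If $\epsilon$ and $\epsilon'$ differ in one coordinate, then $\chi^2(f_{\epsilon'},f_\epsilon)\lesssim\delta^2R^{-2\beta-r}Q^{-2}=\delta^2/n$. In general, by \eqref{riesz}, $\|f_\epsilon-f_{\epsilon'}\|^2$ is at least $c\delta^2/n$ times the Hamming distance. Assouad's lemma \cite[Theorem 2.12]{Ts}, applied to the $f_\epsilon$ nearest to $\hat f$, bounds the minimax risk below by a multiple of
$$QR^r/n=Q^{\frac{2\beta-r}{2\beta+r}}n^{-\frac{2\beta}{2\beta+r}}\asymp\rho_n.$$

\emph{Upper bound.} If $\beta>r/2$ and $M_n<M$, Theorem~\ref{th:av} applies. In the other cases, put $\varepsilon^2=\kappa_n\rho_n$. It suffices to cover $\mathcal P_M$ by $\exp(Cn\varepsilon^2)$ balls of $L^2$ of radius $C\varepsilon$. Indeed, the centers can then be moved into $\mathcal P_M$. When $f$ and the candidate densities $f_1,\dots,f_p$ are bounded by $\Gamma$, the aggregate of \cite{JRT} has risk at most $\min_k\|f_k-f\|^2+C\Gamma(\log p)/n$.

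We first cover $\mathcal A$. On a unit cube of $\R^r$, the H\"older ball has $\delta$-entropy $O(\delta^{-r/\beta})$ in supremum norm \cite[Theorem 2.7.1]{VW}. Use the precision $\delta(1+|z|)^{2\beta}$ on the cube located at $z\in\mathbb Z^r$. The entropies then sum to $O(\delta^{-r/\beta})$. Discretizing the matrices at precision $\delta^{1/\min(\beta,1)}$ adds $O(\log(2/\delta))$. Since $(1+|x|)^{2\beta}w(x)$ is square integrable, $\mathcal A$ has for each $\ell$ a $2^{-\beta\ell}$-net $\mathcal N_\ell\subset\mathcal A$ with $\log\#\mathcal N_\ell\lesssim2^{r\ell}$.

Let $p_\ell(a)$ be the first point of $\mathcal N_\ell$ nearest to $a$. Up to an error of norm at most $2^{-\beta\ell_2}\lesssim\varepsilon$, each $f\in\mathcal P_M$ is the sum of $\int p_{\ell_1}(a)\pi(da)$ and of an element of
$$\mathcal C=\sum_{\ell_1<\ell\le\ell_2}\operatorname{conv}\{p_\ell(a)-p_{\ell-1}(a):a\in\mathcal A\}.$$
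The Gaussian width is additive under Minkowski sums and is unchanged by taking convex hulls. By the maximal inequality for finite sets and \eqref{levels}, the width of $\mathcal C$ is at most $C\sum_{\ell_1<\ell\le\ell_2}2^{(r/2-\beta)\ell}\lesssim\sqrt n\,\varepsilon^2$. Sudakov's inequality bounds the $\varepsilon$-entropy of a set by $C(\text{width}/\varepsilon)^2$, which is $O(n\varepsilon^2)$ here. This use of the width is classical for convex hulls, see \cite{CKP}.

If $M_n=M$, the term $\int p_{\ell_1}(a)\pi(da)$ is described by $M$ points of $\mathcal N_{\ell_1}$ and $M$ weights. The set of such terms has $\varepsilon$-entropy at most $CM(2^{r\ell_1}+\log n)\lesssim n\varepsilon^2$, by \eqref{levels}. If $M_n<M$ and $\beta\le r/2$, we repeat the argument with $0$ in place of $\ell_1$. The bound on the width is unchanged, because $\kappa_n\asymp\log n$ when $\beta=r/2$. The first term now lies in the convex hull of $\mathcal N_0$, whose $\varepsilon$-entropy is $O(\log n)$.
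\end{proof}

Covering the $M$ components separately would give the bound $(M/n)^{2\beta/(2\beta+r)}$, so the true dependence on $M$ is markedly weaker. By Theorems~\ref{th:av} and~\ref{th:minimax}, $\hat f_{AV}$ is exactly rate optimal when $\nu=1$ and $\beta\ne r/2$, and also when $\beta>r/2$ and $M\ge n^{(d-r)/(2\beta+2d-r)}$. We do not know whether the factor $\kappa_n$ is needed at $\beta=r/2$.

Both \cite{RT} and \cite{CLR} also consider nonnegative weights. In our setting this restriction, and a fortiori bandwidth selection, loses a power of $n$, even if the weights and bandwidths are chosen by an oracle.

\begin{proposition}\label{prop:convex}
If $Mmr\ge d$, then
$$\sup_{f\in\mathcal P_M}\E\inf\ISE\Big(\sum_i\lambda_i\hat f_{H_i}\Big)\gtrsim n^{-\frac{2\beta}{2\beta+d}},$$
where the infimum is over all finite convex combinations and all positive definite matrices $H_i$.
\end{proposition}

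\begin{proof}
Let $R=n^{1/(2\beta+d)}$. Split the coordinates into at most $\min(M,d)$ groups of size at most $mr$. To each group associate the density proportional to $w(x)\prod_v(1+\delta R^{-\beta}\cos Rx_v)$, where $v$ runs over the group. For a small constant $\delta$ these densities belong to $\mathcal A$. Let $f$ be their uniform mixture. Then
$$\varphi=\sum_{k\in\{-1,0,1\}^d}c_k\,\F w(\cdot-Rk),$$
where the $c_k$ are bounded and $c_{\mathbf e_v}\asymp R^{-\beta}$ for each basis vector $\mathbf e_v$. As $\F w$ is rapidly decreasing, $|\varphi|\gtrsim R^{-\beta}$ on a ball $D_v$ of fixed radius around $R\mathbf e_v$, and $|\varphi|^2=o(1/n)$ uniformly on $\Omega=\{R/4\le|t|\le R/2\}$.

Since $R^{-2\beta}=R^d/n$, Markov's inequality gives $\int_{D_v}|\xi|^2d\mu=o_p(R^{-2\beta})$. On $\Omega$ we have $\E|\varphi_n|^2\ge1/n$ and $\E|\varphi_n|^4\lesssim n^{-2}$. By the Paley--Zygmund inequality, $\int_\Omega|\varphi_n|^2d\mu\gtrsim R^d/n$ with probability bounded away from zero. We work on the intersection of these events.

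A convex combination has Fourier transform $h\varphi_n$, where $h=\sum_i\lambda_ig_{H_i}\in[0,1]$. If $h\le1-1/(4d)$ on the whole of some $D_v$, then $|h\varphi_n-\varphi|\ge|\varphi|/(4d)-|\xi|$ there, and the ISE is at least $cR^{-2\beta}$. Otherwise each $D_v$ contains a point $t_v$ with $h(t_v)>1-1/(4d)$. By Markov's inequality, the indices $i$ such that $g_{H_i}(t_v)\ge1/2$ for all $v$ have total weight at least $1/2$. The matrix with columns $t_v$ is $R\id+O(1)$, so these $H_i$ have norm $O(R^{-2})$. Hence $h\ge c$ on $\Omega$, and the ISE is at least a multiple of $R^d/n=R^{-2\beta}$.
\end{proof}

Finally, for non-integer $\beta$, the factor $(\log n)^{\nu-1}$ in Theorem~\ref{th:av} is shared by all averages of estimators with even kernels when $M=1$. The same then holds for every $M$ if $\beta<r/2$. The proof compares the random oracle with the optimal linear risk of Watson and Leadbetter \cite{WL}.

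\begin{proposition}\label{prop:log}
If $\beta$ is not an integer, then
$$\sup_{f\in\mathcal P_1}\E\inf\ISE(\hat f)\gtrsim(\log n)^{\nu-1}n^{-\frac{2\beta}{2\beta+r}},$$
where the infimum is over all finite real linear combinations $\hat f$ of kernel estimators with even, square integrable kernels.
\end{proposition}

\begin{proof}
Assume again $w(0)>0$. Write $x=(x_1,\dots,x_\nu,x_0)$ with $x_e\in\R^r$ for $e\ge1$, the block $x_0$ being absent if $d=r\nu$. Take $b\in C_c^\infty((0,1)^r)$ nonnegative with integral one, small constants $\delta$ and $\eta$, and an integer $J$ with $2^{(2\beta+r)J}\asymp n$. For independent uniform signs $\epsilon_{e,q,z}$, let
$$F(x)=w(x)\prod_{e=1}^\nu\Big(1+\delta\sum_{q=0}^J2^{-\beta q}\sum_{z\in\mathbb Z^r,\,|z|\le\eta2^q}\epsilon_{e,q,z}\,b(2^qx_e-z)\Big).$$
The derivatives of order $s$ of the $q$-th layer are $O(\delta2^{(s-\beta)q})$. As $\beta$ is not an integer, each factor has H\"older norm at most $1+C\delta$, uniformly in $J$. Thus $f=F/\int F$ belongs to $\mathcal P_1$ and satisfies $f\ge w/2$.

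Let $j_*$ be a large constant. For $j\in\mathbb N^\nu$ with $|j|=J$ and $\min_ej_e\ge j_*$, let
$$\Omega_j=\{t:\ |t_0|\le\eta,\ \ \eta2^{j_e}<|t_e|\le\eta2^{j_e+1}\text{ for }1\le e\le\nu\}.$$
These sets are disjoint, and their union $\Omega$ has volume of order $J^{\nu-1}2^{rJ}$. The variable $\F F(t)$ is a multilinear polynomial of degree at most $\nu$ in the signs. The coefficient of $\prod_e\epsilon_{e,j_e,z_e}$ has modulus
$$\delta^\nu2^{-(\beta+r)J}\Big|\int V\big((2^{-j_e}(y_e+z_e))_e,t_0\big)\prod_eb(y_e)e^{i2^{-j_e}t_e\cdot y_e}\,dy\Big|,$$
where $V$ is the Fourier transform of $w$ in the block $x_0$. The function $V$ is continuous, and positive at the origin. For $\eta$ small, $j_*$ large and $t\in\Omega_j$, the real part of the integral is therefore bounded below by a positive constant. Summing the squared coefficients over $z$, we get $\E_\epsilon|\F F(t)|^2\gtrsim2^{-(2\beta+r)J}\asymp1/n$ on $\Omega$.

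Bonami's inequality states that $\E Y^4\le9^\nu(\E Y^2)^2$ for real polynomials $Y$ of degree at most $\nu$ in independent signs \cite[Chapter 9]{OD}. Together with the Paley--Zygmund inequality, it gives $\E_\epsilon\min(|\F F|^2,1/n)\gtrsim1/n$ on $\Omega$. We can thus fix the signs so that
\begin{equation}\label{wl}
\int_\Omega\min(|\varphi|^2,1/n)\,d\mu\gtrsim J^{\nu-1}2^{rJ}/n.
\end{equation}

Every $\hat f$ in the statement has Fourier transform $h\varphi_n$ with $h$ real. Fix $t\in\Omega$, write $\varphi(t)=|\varphi(t)|e^{i\vartheta}$ and let $Y=\operatorname{Im}(e^{-i\vartheta}\varphi_n(t))$. The distance from $\varphi(t)$ to $\R\varphi_n(t)$ is at least $|\varphi(t)||Y|/|\varphi_n(t)|$, with $0/0=0$. Since $f\ge w/2$ and $\inf_\Omega|t|\to\infty$, we have $|\varphi(2t)|\le3/4$. Now $Y$ is the mean of the centered variables $\sin(t\cdot X_i-\vartheta)$, so
$$n\E Y^2\ge(1-|\varphi(2t)|)/2\ge1/8,\qquad\E Y^4\lesssim n^{-2}.$$
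Hence $(\E|Y|)^2\gtrsim1/n$, and the Cauchy--Schwarz inequality gives
$$\E\inf_{h\in\R}|h\varphi_n(t)-\varphi(t)|^2\ge|\varphi(t)|^2\frac{(\E|Y|)^2}{\E|\varphi_n(t)|^2}\gtrsim\min(|\varphi(t)|^2,1/n).$$
Integrating over $\Omega$ and using \eqref{wl} completes the proof.
\end{proof}

\end{document}
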